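# The Price of Pooling Misspecified Models in Residuals-Based Sample Average Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Model-uncertainty-aware residuals-based sample average approximation (MUR-SAA) and its special case, empirical residuals-based model averaging (ER-MA), decide by pooling the scenarios of several regression models. We ask whether pooling is safe when all the models are wrong. We consider an unconstrained scalar decision, $M$ fixed candidate models, and $N$ i.i.d. observations. For the newsvendor with critical ratio $\tau\ge0.7$ and $N\ge9$, the worst-case ratio between the expected cost of ER-MA with fixed weights and the weighted average cost of its candidates is exactly $1/(1-\tau)$. For every $\tau$, we determine this ratio to within an additive 1. We then show that better weights do not make pooling statistically optimal. For every convex, Lipschitz, coercive cost of the mismatch between decision and outcome, and under Gaussian noise, every data-driven choice of weights or of an ambiguity set of weights has worst-case excess cost at least of order $\sqrt{\log M/N}$ over the best candidate, provided $\log M/N$ is small and the choice does not depend on the new covariate. Selecting a single model already achieves this rate. With bounded model errors, averaging two decisions achieves $\log M/N$.

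**Keywords:** Contextual stochastic optimization; Model uncertainty; Linear opinion pool; Newsvendor; Aggregation

## 1. Introduction

Consider a decision-maker who observes covariates $\boldsymbol Z=\boldsymbol z$ and then faces the problem

$$\min_{x\in\mathbb R}\ \mathbb E\big[\ell(\xi-x)\mid \boldsymbol Z=\boldsymbol z\big],\tag{1}$$

where $\xi$ is an uncertain quantity, such as demand, and the convex function $\ell$ prices the mismatch between $\xi$ and the decision $x$. The distribution is unknown, but observations $\mathcal D_N=\{(\boldsymbol z^i,\xi^i)\}_{i=1}^N$ are available. Given a regression model $f$, the empirical residuals-based sample average approximation (ER-SAA) solves (1) over the scenarios $f(\boldsymbol z)+\xi^i-f(\boldsymbol z^i)$ (Ban et al., 2019; Kannan et al., 2025).

Tsang, Shehadeh, and Bayraksan (2026) recently extended this method to several competing models. Their ER-MA model gives each candidate its own prediction and its own residuals, and mixes the resulting scenario distributions. Their MUR-SAA model takes the worst case over a set of such mixtures. They prove consistency when some candidate is correct and the weights concentrate on the correct candidates. Their finite-sample bounds contain a term for the weight placed on incorrect ones.

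This leaves open the case in which every candidate is wrong. Classical model averaging has two useful properties there. By convexity, an average of decisions is never worse than the average of their costs. Moreover, with a strongly convex loss, suitable weights come within order $\log M/N$ of the best of $M$ candidates (Tsybakov, 2003; Audibert, 2007), whereas selecting one candidate guarantees only $\sqrt{\log M/N}$ (Juditsky et al., 2008). ER-MA, however, averages objective functions and not decisions. **How much worse than its own candidates can it be, and can any choice of weights recover the benefit of averaging?**

The forecasting literature gives some grounds for optimism. A mixture of predictive distributions is a *linear pool* (Stone, 1961). Under any kernel score, it does at least as well as its components do on average (Krüger, 2026). Under the logarithmic score, data-driven mixtures attain the rate $\log M/N$ in expectation (Yang, 2000; see Compton et al., 2026, for recent high-probability results). The newsvendor cost belongs to neither class.

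Several drawbacks of pooling are also known. Linear pools are more dispersed than their components (Gneiting and Ranjan, 2013), and Lichtendahl et al. (2013) give analytical and empirical reasons to average quantiles instead. Averaging $p$-values can double an error probability (Vovk and Wang, 2020). In contextual optimization, Cao (2024) protects the newsvendor's service level against misspecification, and Neria (2026) compares model selection with averaging of point forecasts. To our knowledge, no earlier work gives the worst-case cost of a pooled decision or a lower bound that covers every way of weighting the pool.

### 1.1. Summary of main contributions

All results concern problem (1) with fixed candidates and i.i.d. data.

- **The exact price of pooling.** Let $\tau$ be the newsvendor's critical ratio and $\alpha=\min\{\tau,1-\tau\}$. For $N\ge9$ and fixed weights, the worst-case ratio between the expected cost of ER-MA and the weighted average cost of its candidates lies in $[1/\alpha,\,1+1/\alpha]$. It equals $1/\alpha$ when $\alpha\le0.3$ (Theorem 1). The upper bound needs neither a correct model nor errors independent of the covariates. We do not determine the exact value for $0.3<\tau<0.7$.

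- **Pooling can be strictly harmful.** For every convex, Lipschitz, coercive $\ell$, there are equally good candidates such that every fixed nontrivial pool, robustified over weights or not, is asymptotically worse than each of them (Theorem 2).

- **No weighting rule beats selection.** For the same costs, Gaussian noise, and $\log M/N$ small, every data-driven set of weights chosen before the new covariate is seen has worst-case excess cost at least of order $\sqrt{\log M/N}$ (Theorem 3). With bounded model errors, selection attains this rate, while averaging two decisions attains $\log M/N$ (Theorem 4). The averaging procedure is adapted from the aggregation literature; the lower bound is the new part.

### 1.2. Structure of the Paper

Section 2 defines the pooled policies and relates them to MUR-SAA. Section 3 computes the price of pooling for the newsvendor. Section 4 treats general costs and data-driven weights, and Section 5 concludes. All proofs are in Appendix A.

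### 1.3. Notation

We write $[M]=\{1,\dots,M\}$, $u^+=\max\{u,0\}$, and $u^-=(-u)^+$. The probability simplex in $\mathbb R^M$ is $\Delta_M$, and $\partial$ denotes the subdifferential. The letter $K$ denotes a positive constant whose value may change between occurrences.

## 2. The Pooled Policies

**Assumption 1.** The function $\ell:\mathbb R\to\mathbb R$ is convex and 1-Lipschitz, and $\ell(u)\to\infty$ as $|u|\to\infty$. The data are i.i.d. copies of $(\boldsymbol Z,\xi)$. The candidates $f_1,\dots,f_M$ do not depend on $\mathcal D_N$, and $\mathbb E|\xi-f_m(\boldsymbol Z)|<\infty$ for all $m$.

The candidates may, for example, have been trained on separate data. Let $y_{mi}=\xi^i-f_m(\boldsymbol z^i)$ be the residuals, and define

$$\widehat J_m(t)=\frac1N\sum_{i=1}^N\ell(y_{mi}-t),\qquad J_m(t)=\mathbb E\,\widehat J_m(t).$$

The ER-SAA objective of candidate $m$ is $\widehat J_m(x-f_m(\boldsymbol z))$.

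**Definition 2.1 (Pooled policy).** For a nonempty compact convex set $\mathcal W\subseteq\Delta_M$, let $\widehat x_{\mathcal W}(\boldsymbol z)$ be the smallest minimizer of

$$\min_{x\in\mathbb R}\ \max_{\boldsymbol w\in\mathcal W}\ \sum_{m=1}^M w_m\,\widehat J_m\big(x-f_m(\boldsymbol z)\big).\tag{2}$$

A singleton $\mathcal W=\{\boldsymbol w\}$ gives ER-MA, whose policy we denote by $\widehat x_{\boldsymbol w}$. A vertex of $\Delta_M$ gives ER-SAA. Problem (2) also includes MUR-SAA with any ambiguity set supported on the candidates, since passing to the closed convex hull does not change the worst case.

The out-of-sample cost of a policy $\pi$, and the cost of candidate $m$, are

$$R(\pi)=\mathbb E\,\ell\big(\xi-\pi(\boldsymbol Z)\big),\qquad R_m=\min_t R(f_m+t)=\min_tJ_m(t).$$

The expectation is over a new observation. Thus $R_m$ is the cost of ER-SAA with model $f_m$ and unlimited data, and it is a lower bound on that cost at any sample size.

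Tsang et al. (2026) also let the regression function leave the list of candidates. The next result connects their two ambiguity sets to (2).

**Proposition 1.** *Let Assumption 1 hold. Suppose that the covariate space is compact, the candidates are continuous, and the model class consists of all continuous functions with the supremum norm.*

*(i) MUR-SAA with a 1-Wasserstein ball of any radius around $\sum_mw_m\delta_{f_m}$ has the same minimizers as ER-MA with weights $\boldsymbol w$.*

*(ii) The smallest minimizer of MUR-SAA with the sample robust set, in which $f_m$ has weight $w_m$ and may move a distance $r_m$, is within $2\max_m r_m$ of $\widehat x_{\boldsymbol w}(\boldsymbol z)$.*

Part (i) uses the argument of Mohajerin Esfahani and Kuhn (2018, Theorem 6.3). Every result below on ER-MA therefore holds for the 1-Wasserstein model as stated. It holds for the sample robust model up to an additive $2\max_mr_m$ in the cost.

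## 3. The Price of Pooling for the Newsvendor

In this section, $\ell(u)=\tau u^++(1-\tau)u^-$ with $\tau\in(0,1)$, and $\alpha=\min\{\tau,1-\tau\}$. Define the *price of pooling* $\Gamma_N(\tau)$ as the smallest constant $\Gamma$ such that

$$\mathbb E\,R(\widehat x_{\boldsymbol w})\le\Gamma\sum_{m=1}^Mw_mR_m$$

for all $M$, all fixed $\boldsymbol w\in\Delta_M$, and all candidates and distributions satisfying Assumption 1.

**Theorem 1.** *Let $N\ge9$. The following hold.*

*(i) If $\alpha\le0.3$, then $\Gamma_N(\tau)=1/\alpha$.*

*(ii) For every $\tau$, we have $1/\alpha\le\Gamma_N(\tau)\le1+1/\alpha$.*

*(iii) For every $\Gamma<1/\alpha$, there is an instance with equal weights and independent additive Gaussian noise in which the expected cost of ER-MA exceeds $\Gamma$ times that of ER-SAA with each one of the candidates, on the same $N$ observations.*

The mechanism behind the lower bound is simple.

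**Example 3.1.** Let $\tau=0.95$ and take 19 equally weighted candidates. Each predicts demand perfectly, except on a rare customer segment of its own, where it predicts one unit too much. On that segment the wrong forecast has weight $1/19>1-\tau$, so ER-MA follows it. The pool repeats the mistakes of all 19 candidates. Its cost approaches 19 times the cost of any one of them as the segments become rare.

The upper bound says that no pattern of errors is worse, even though the residuals of one covariate value enter the scenarios of all the others. The proof uses a calibration property that holds for every $f_m$. Among $N+1$ residuals, suppose that $k$ exceed a given level. Leaving out any one of them gives the estimated exceedance probability $(k-1)/N$ or $k/N$, close to the realized frequency. We integrate over levels and attach Lagrange multipliers to the optimality conditions of the pool. This reduces the theorem to an inequality in $k$. The leave-one-out symmetrization is familiar from conformal prediction (Barber et al., 2021), and the decomposition by levels from Ehm et al. (2016).

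**Remark 1.** Taking the worst case over candidates can do more damage. For $\mathcal W=\Delta_M$ and $M\ge2$, the ratio $\mathbb E R(\widehat x_{\mathcal W})/\max_mR_m$ can be arbitrarily close to $(1-\alpha)M$; see Appendix A.2. No bound independent of $M$ is possible for this policy.

## 4. General Costs and Data-Driven Weights

Theorem 1 keeps the weights fixed. We now allow them, or a whole set of them, to be learned. We work in a particularly favorable case of the residuals-based model.

**Assumption 2.** We have $\xi=f^\star(\boldsymbol Z)+\varepsilon$, where $\varepsilon\sim N(0,1)$ is independent of $\boldsymbol Z$, and $\|f_m-f^\star\|_\infty\le A$ for all $m$.

### 4.1. Lower Bounds

**Theorem 2.** *For every $\ell$ as in Assumption 1, there is a constant $A$ with the following property. For every $M\ge2$, there is an instance satisfying Assumptions 1–2 in which $R_1=\dots=R_M$ and, almost surely,*

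$$\lim_{N\to\infty}R(\widehat x_{\mathcal W})>R_1$$

*for every fixed $\mathcal W$ other than a single vertex of $\Delta_M$.*

To see the reason, suppose that two forecasts differ by a small amount $\delta$. The pooled decision then differs from the averaged decision by a term of order $\delta^2$, whose sign is set by the skewness of the expected cost curve. The benefit of averaging is also of order $\delta^2$, but it is proportional to the curvature of the cost at the models' common error. For a Lipschitz cost this curvature vanishes as the common error grows, so the bias dominates. A quadratic cost, which is not Lipschitz, has no such bias: in that case ER-MA returns the weighted average of the ER-SAA decisions.

A *weighting rule* is any measurable, possibly randomized, map from $\mathcal D_N$ to a set $\widehat{\mathcal W}$ as in Definition 2.1. It may use the cost, the candidates, and the distributions of $\boldsymbol Z$ and $\varepsilon$. It may not use the new covariate, although the worst-case weights in (2) can vary with that covariate. Cross-validated weights, exponential weights, weights trained on the downstream cost, and balls around any of these are all weighting rules.

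**Theorem 3.** *For every $\ell$ as in Assumption 1, there are constants $A,c_0,c_1>0$ with the following property. Whenever $M\ge2$ and $\log M\le c_0N$, there are $M$ candidates and a covariate distribution such that, for every weighting rule, some $f^\star$ satisfying Assumption 2 gives*

$$\mathrm{Prob}\left(R(\widehat x_{\widehat{\mathcal W}})-\min_{m}R_m\ge c_1\sqrt{\frac{\log M}{N}}\right)\ge\frac15 .$$

Known lower bounds of this order apply to procedures that return one of the candidates (Juditsky et al., 2008), or to particular averaging rules (Audibert, 2007; Lecué and Mendelson, 2009). Theorem 3 covers all weighting rules at once. Its proof combines the construction of Theorem 2 with the classical testing argument for selectors.

### 4.2. Upper Bounds

Fix $\zeta\in(0,1/2]$ and put $\nu=\sqrt{\log(M/\zeta)/N}$. The following procedure is a variant of the midpoint estimator of Kanade et al. (2022), which builds on Audibert (2007) and Lecué and Mendelson (2009).

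1. On the first half of the data, compute the ER-SAA policy $\pi_m$ of each candidate.
2. On the second half, let $\widehat R$ be the empirical cost. Let $d(m,k)$ be $\nu$ plus the empirical $L^2$ distance between $\pi_m$ and $\pi_k$. Choose $\widehat m$ to minimize $\widehat R(\pi_m)$.
3. Among all $k$ with $\widehat R(\pi_k)\le\widehat R(\pi_{\widehat m})+K_0\,\nu\, d(\widehat m,k)$, choose $\widehat k$ to maximize $d(\widehat m,k)$. Return $\bar\pi=(\pi_{\widehat m}+\pi_{\widehat k})/2$.

**Theorem 4.** *Under Assumptions 1–2, there are constants $c_0,K_0,K>0$, depending only on $\ell$ and $A$, such that each of the following holds with probability at least $1-\zeta$ whenever $M\ge2$ and $\nu\le c_0$.*

*(i) ER-SAA with the candidate that has the smallest in-sample optimal value costs at most $\min_mR_m+K\nu$.*

*(ii) The averaged policy satisfies $R(\bar\pi)\le\min_mR_m+K\nu^2$.*

Part (i) shows that the rate in Theorem 3 is exact for pooled policies. Part (ii) shows that the slow rate comes from pooling and is not inherent in the problem. The policy $\bar\pi$ is the averaged regression function $(f_{\widehat m}+f_{\widehat k})/2$ plus a constant.

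## 5. Conclusion

When all candidates may be wrong, pooling their scenarios lacks both classical guarantees of model averaging. For a newsvendor with $\tau\ge0.7$ and $N\ge9$, fixed weights can multiply the candidates' cost by up to $1/(1-\tau)$, and no more. For convex, Lipschitz, coercive mismatch costs, learning the weights gives the same worst-case rate as selecting one model. Averaging the decisions avoids both problems. These are worst-case statements, and they are compatible with the consistency results and experiments of Tsang et al. (2026), which include a correct candidate in the pool.

Three questions remain open. The first is whether $\Gamma_N(\tau)=1/\alpha$ also for $0.3<\tau<0.7$. The second is whether a large sample robust set, or a $p$-Wasserstein ball with $p>1$, over all continuous functions can beat the rate in Theorem 3. The third is how the upper bound in Theorem 1 changes when the candidates are fitted on the data that supply their residuals.

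## Appendix A. Mathematical Proofs

### Appendix A.1. Proof of Proposition 1

*Proof.* (i) Let $h(f;x)$ be the ER-SAA objective of a function $f$, and let $\ell^\infty(u)=\lim_{s\to\infty}\ell(su)/s$. Define

$$\Lambda=\sup_{\|g\|_\infty\le1}\frac1N\sum_{i}\ell^\infty\big(g(\boldsymbol z)-g(\boldsymbol z^i)\big),$$

which is finite and does not depend on $x$. Convexity gives $\ell(a+u)\le\ell(a)+\ell^\infty(u)$, so $h(f+g;x)\le h(f;x)+\Lambda\|g\|_\infty$. The worst case over a ball of radius $r$ is therefore at most the ER-MA objective plus $r\Lambda$.

Conversely, move mass $p$ from an atom $f_m$ to $f_m+(r/p)g$, where $\|g\|_\infty\le1$. Letting $p\downarrow0$ and optimizing over $g$ gives the reverse inequality. The two objectives thus differ by a constant.

(ii) Let $r=\max_mr_m$, let $\Phi$ be the ER-MA objective, and let $x_0$ be its smallest minimizer. The robust objective is a supremum of functions $\widetilde\Phi$ obtained by moving each scenario by at most $2r$. For $x<x'$, convexity gives

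$$\Phi(x'-2r)-\Phi(x-2r)\le\widetilde\Phi(x')-\widetilde\Phi(x)\le\Phi(x'+2r)-\Phi(x+2r).$$

The supremum is therefore strictly decreasing on $(-\infty,x_0-2r]$ and nondecreasing on $[x_0+2r,\infty)$. □

### Appendix A.2. Proof of Theorem 1 and Remark 1

The upper bounds follow from a deterministic inequality.

**Lemma 1.** *Let $\ell$ be the newsvendor cost, $N\ge9$, $n=N+1$, and $\boldsymbol w\in\Delta_M$. Given real numbers $y_{mj}$ for $m\in[M]$ and $j\in[n]$, let $e_j$ be any minimizer of*

$$u\mapsto\sum_mw_m\frac1N\sum_{i\ne j}\ell(u-y_{mj}+y_{mi}).\tag{A.1}$$

*Then $\sum_j\ell(e_j)\le\Gamma\sum_mw_m\min_t\sum_j\ell(y_{mj}-t)$ with $\Gamma=1+1/\alpha$. If $\alpha\le0.3$, the same holds with $\Gamma=1/\alpha$.*

*Proof.* Changing all signs exchanges $\tau$ and $1-\tau$, so assume $\tau\ge1/2$ and $\alpha=1-\tau$. Define

$$P_{mj}(u)=\frac1N\#\{i\ne j:\ y_{mi}>y_{mj}-u\},\qquad P_j(u)=\sum_mw_mP_{mj}(u).$$

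The left derivative of (A.1) is $P_j(u)-\alpha$. Hence $P_j(u)\le\alpha$ for $u<e_j$, and $P_j(u)\ge\alpha$ for $u>e_j$. For any $\lambda,\mu\ge1$, it follows that

$$\begin{aligned}
\ell(e_j)&\le\int_0^{e_j^+}\big[\tau+\lambda(\alpha-P_j(u))\big]\,du+\int_{-e_j^-}^0\big[\alpha+\mu(P_j(u)-\alpha)\big]\,du\\
&\le\sum_mw_m\left\{\int_0^\infty\big[\tau+\lambda(\alpha-P_{mj}(u))\big]^+du+\int_{-\infty}^0\big[\alpha+\mu(P_{mj}(u)-\alpha)\big]^+du\right\}.
\end{aligned}$$

Fix $m$ and substitute $s=y_{mj}-u$. Let $k=\#\{i\in[n]:y_{mi}>s\}$, and put $p=p_m(s)=k/N$ and $q=q_m(s)=(n-k)/N$. For almost every $s$, exactly $k$ indices $j$ have $u>0$, and for these $P_{mj}(u)=(k-1)/N=1-q$. The other $n-k$ indices have $u<0$ and $P_{mj}(u)=p$. Summing over $j$ gives

$$\sum_j\ell(e_j)\le N\sum_mw_m\int_{\mathbb R}G\big(p_m(s),q_m(s)\big)\,ds,$$

where

$$G(p,q)=p\,[\tau+\lambda(q-\tau)]^++q\,[\alpha+\mu(p-\alpha)]^+.$$

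On the other hand, for every $t$,

$$\sum_j\ell(y_{mj}-t)=N\int_t^\infty\tau p_m(s)\,ds+N\int_{-\infty}^t\alpha q_m(s)\,ds\ge N\int_{\mathbb R}\min\{\tau p_m(s),\alpha q_m(s)\}\,ds.$$

It therefore suffices to choose $\lambda,\mu\ge1$ so that

$$G(p,q)\le\Gamma\min\{\tau p,\alpha q\}.\tag{A.2}$$

If $k\in\{0,n\}$, then $G=0$. Otherwise $p,q\in(0,1]$ and $p+q=1+1/N$. We use the Cauchy–Schwarz inequality in the form

$$\frac{a^2}{q}+\frac{b^2}{p}\ge\frac{(a+b)^2}{1+1/N}.\tag{A.3}$$

*Case $\Gamma=1/\alpha$ with $\alpha\le0.3$.* Take $\lambda=2$ and $\mu=1$, so that $G=p(2q-\tau)^++pq$. First, $G\le(2+\alpha)p\le\tau p/\alpha$, because $\alpha^2+3\alpha\le1$.

It remains to show $G\le q$. This is clear when $2q\le\tau$. Otherwise it is equivalent to $\tau/q+1/p\ge3$. By (A.3), the left side is at least $0.9\,(1+\sqrt{0.7})^2>3$.

*Case $\Gamma=1+1/\alpha$.* Take $\lambda=2$ and $\mu=1/\tau$, so that

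$$G=p(2q-\tau)^++\frac q\tau(p-\alpha^2)^+.$$

Each of the two terms is at most $(1+\alpha)pq$, and $(1+\alpha)pq\le\Gamma\min\{\tau p,\alpha q\}$. This settles (A.2) if either term vanishes. If both are positive, the inequalities $G\le\Gamma\alpha q$ and $G\le\Gamma\tau p$ are respectively equivalent to

$$2+\frac1\tau\le\frac\tau q+\frac1{\tau p}\qquad\text{and}\qquad2+\frac1\tau\le\frac{\tau(2+1/\alpha)}q+\frac{\alpha^2}{\tau p}.$$

We have $2+1/\alpha\ge4$ and $2\sqrt\tau+\alpha/\sqrt\tau=\sqrt\tau+1/\sqrt\tau$. By (A.3), both right sides are thus at least $(2+1/\tau+\tau)/(1+1/N)$. This is at least $2+1/\tau$, because $(2+1/\tau)/N\le4/9<\tau$. □

*Proof of Theorem 1.* Append the new observation to the data as observation $n=N+1$. Let $x_j$ be the ER-MA decision at $\boldsymbol z^j$ computed from the other $N$ observations, and let $e_j=\xi^j-x_j$. Then $e_j$ minimizes (A.1). By symmetry, $\mathbb E\,\ell(e_j)=\mathbb E R(\widehat x_{\boldsymbol w})$ for every $j$. Since $\mathbb E\min_t\sum_j\ell(y_{mj}-t)\le nR_m$, taking expectations in Lemma 1 proves both upper bounds.

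The lower bounds follow from (iii), which we now prove. Assume $\tau\ge1/2$; otherwise negate the candidates below. Fix $M\ge2$ and let $j=\lfloor\alpha M\rfloor+1$. Let $Z=0$ with probability $1-b$, and let $Z$ be uniform on $[M]$ otherwise. Set $f_m(z)=1$ if $z\ne0$ and $m-z\in\{0,\dots,j-1\}$ modulo $M$. Set $f_m(z)=0$ in all other cases. Use equal weights, and first take $\xi=0$.

With probability $b(1-b)^N$, all historical covariates are zero and the new one is not. On this event, the pool puts mass $j/M>\alpha$ on the scenario 1 and the rest on 0. It orders 1 and pays $\alpha$. Hence

$$\mathbb E R(\widehat x_{\boldsymbol w})\ge\alpha b(1-b)^N.$$

The residuals of a single candidate lie in $\{-1,0\}$. Since $1/N<\tau$, its ER-SAA policy equals $f_m$ unless at least two residuals are nonzero. That event has probability at most $N^2b^2$, and the cost never exceeds 1. The candidate's expected cost is therefore at most $\alpha bj/M+N^2b^2$. The ratio of the two bounds tends to $M/j$ as $b\downarrow0$, and $M/j\to1/\alpha$ as $M\to\infty$.

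Finally, replace $\xi=0$ by $\xi=\sigma\varepsilon$ with $\varepsilon\sim N(0,1)$. Each decision is a quantile of its scenarios, so it moves by at most $\sigma\max_i|\varepsilon^i|$. All expected costs change by $O(\sigma)$, and a small $\sigma>0$ proves (iii). □

*Proof of Remark 1.* Use the noise-free instance with $j=1$. On the event above, (2) minimizes $\max\{\ell(-x),\ell(1-x)\}$. It orders $\tau$ and pays $\alpha\tau$. Since $R_m\le\alpha b/M$, the ratio is at least $\tau M(1-b)^N$. □

### Appendix A.3. Preliminaries for Section 4

Let $C(t)=\mathbb E\,\ell(\varepsilon-t)$. Under Assumption 2,

$$R(\pi)=\mathbb E\,C\big(\pi(\boldsymbol Z)-f^\star(\boldsymbol Z)\big),\qquad J_m(t)=R(f_m+t).$$

The distributional derivative $\ell''$ is a nonzero positive measure of mass at most 2. We have $C''(t)=\int\phi(u+t)\,\ell''(du)$, where $\phi$ is the standard normal density. Consequently:

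- $C$ is smooth, and each of its derivatives of order at least one is bounded;
- $|C'|\le1$ and $C'(-\infty)<0<C'(+\infty)$;
- $0<C''<1$, and $C''(t)\to0$ as $|t|\to\infty$.

**Lemma 2.** *Let Assumptions 1–2 hold, and let $M\ge2$, $T>0$, and $\zeta\in(0,1/2]$. There is $K=K(A,T)$ such that, with probability at least $1-\zeta$,*

$$|\widehat J_m(t)-J_m(t)|+|v-J_m'(t)|\le K\sqrt{\log(M/\zeta)/N}$$

*for all $m\in[M]$, $|t|\le T$, and $v\in\partial\widehat J_m(t)$.*

*Proof.* The endpoints of $\partial\widehat J_m(t)$ are empirical means of $-\ell'_\pm(y_{mi}-t)$, where $\ell'_\pm$ are the one-sided derivatives. Both have expectation $J_m'(t)$, because the residuals have a density. These functions are monotone with values in $[-1,1]$. The error is therefore at most twice the Kolmogorov distance between the empirical and true residual distributions. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), that distance exceeds $s$ with probability at most $2e^{-2Ns^2}$.

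Also, $|\ell(y_{mi})-\ell(0)|\le|\varepsilon^i|+A$, so $\widehat J_m(0)$ is an average of independent sub-Gaussian variables. Apply a union bound over $m$, and integrate the bound on the derivatives from $0$ to $t$. □

### Appendix A.4. The Instance and the Proof of Theorem 2

**Step 1: a skewed cost curve.** There are $g_1,g_2$ with $C'(g_1)<0<C'(g_2)$ and

$$C'''(g_1)/C'(g_1)\ne C'''(g_2)/C'(g_2).$$

Otherwise $C'$ would solve $y''=ky$ on $\mathbb R$ for some constant $k$, and no solution of this equation is bounded and strictly increasing.

Choose $q\in(0,1)$ so that $J_0(t)=qC(g_1+t)+(1-q)C(g_2+t)$ has $J_0'(0)=0$. Then $J_0'''(0)\ne0$. After reflecting the problem if necessary, we may assume

$$\gamma_0:=-J_0'''(0)/J_0''(0)>0.$$

Reflection replaces smallest minimizers by largest ones, which does not affect the arguments below. Fix $L$ so large that $C'(L)>0$ and

$$\beta:=C''(L)/C'(L)<\gamma_0/4.$$

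Put $A=\max\{|g_1|,|g_2|,|L|+2\}$, and let $a_0>0$ be the minimum of $C''$ on $[-A-2,A+2]$.

**Step 2: the candidates.** Let $\boldsymbol Z=(U,\boldsymbol B)$, where $\boldsymbol B$ is uniform on $\{0,1\}^M$ and independent of $U$. The variable $U$ takes the values $0,1,2$ with probabilities $b,q_1,q_2$. For $\delta\in(0,1]$, define

$$f_m(U,\boldsymbol B)=\begin{cases}L+\delta B_m,&U=0,\\ g_U,&U\in\{1,2\}.\end{cases}$$

When $f^\star=0$, every $J_m$ equals

$$J(t)=q_1C(g_1+t)+q_2C(g_2+t)+\frac b2\big[C(L+t)+C(L+\delta+t)\big].$$

Choose $q_1+q_2=1-b$ so that $J'(0)=0$. As $b\downarrow0$, the pair $(q_1,q_2)$ tends to $(q,1-q)$ uniformly in $\delta$. Hence there is $b_0>0$ such that, for all $b\le b_0$ and $\delta\le1$, both probabilities are positive and

$$\gamma:=-J'''(0)/J''(0)>4\beta.$$

Note that $a_0\le J''\le1$ on $[-2,2]$.

**Step 3: the choice of $\delta$.** For $x\in[0,\delta]$, define

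$$\Omega(x)=\frac{J'(x)}{J'(x)-J'(x-\delta)},\qquad\Psi(x)=\frac{C(L+x)-C(L)}{C(L+\delta)-C(L)}.$$

Here $\Omega(x)$ is the weight on the higher forecast that makes $L+x$ the pooled decision, and $\Psi(x)$ is the normalized cost of that decision. Both functions equal 0 at $x=0$ and 1 at $x=\delta$, and $\Psi$ is strictly increasing.

Write $x=\delta s$. Taylor's theorem gives, uniformly in $s\in(0,1)$ and $b\le b_0$,

$$\frac{\Omega}{1-\Omega}=\frac s{1-s}\Big(1-\frac{\gamma\delta}2+O(\delta^2)\Big),\qquad\frac{\Psi}{1-\Psi}=\frac s{1-s}\Big(1-\frac{\beta\delta}2+O(\delta^2)\Big).$$

In particular, the solution of $\Psi(x_1)=1/2$ is $x_1=\delta/2+\beta\delta^2/8+O(\delta^3)$. Substituting it into $J(t)-J(0)=J''(0)\,(t^2/2-\gamma t^3/6)+O(t^4)$ yields

$$J(x_1-\delta)-J(x_1)=\frac{J''(0)}{24}(\gamma-3\beta)\delta^3+O(\delta^4).$$

The function $x\mapsto J(x-\delta)-J(x)$ is decreasing. We can therefore fix $\delta>0$ and $a_1>0$ such that, for all $b\le b_0$,

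$$\Psi>\Omega\ \text{ on }(0,\delta),\qquad J(x-\delta)-J(x)\ge a_1\ \text{ for all }x\le x_1.\tag{A.4}$$

From here to the end of Appendix A.5, the constants $K$ depend only on $\ell$. In particular, they do not depend on $b$, $M$, $N$, or $\mathcal W$.

**Step 4: the pooled decision.** Given $\mathcal W$ and $\boldsymbol B$, let $\bar\omega(\boldsymbol B)$ be the point closest to $1/2$ in the interval $\{\boldsymbol w^\top\boldsymbol B:\boldsymbol w\in\mathcal W\}$. Since $\bar\omega(\boldsymbol B)+\bar\omega(\mathbf 1-\boldsymbol B)=1$, we have

$$\mathbb E_{\boldsymbol B}\,\bar\omega(\boldsymbol B)=1/2.\tag{A.5}$$

**Lemma 3.** *Let $0\le\kappa<a_0$. Suppose that convex functions $\widetilde J_m$ satisfy $|\widetilde J_m(t)-J(t)|\le\kappa$ and $|v-J'(t)|\le\kappa$ for all $|t|\le2$ and $v\in\partial\widetilde J_m(t)$. Let $x$ minimize*

$$\max_{\boldsymbol w\in\mathcal W}\sum_mw_m\widetilde J_m(x-\delta B_m),$$

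*and let $\bar x$ be its projection onto $[0,\delta]$. Then*

$$|x-\bar x|\le\kappa/a_0,\qquad\Psi(\bar x)\ge\bar\omega(\boldsymbol B)-K\kappa.$$

*If $\kappa=0$ and $0<\bar\omega(\boldsymbol B)<1$, the second inequality is strict. If $\boldsymbol B=\mathbf 0$, then $|x|\le\kappa/a_0$.*

*Proof.* Each $\widetilde J_m$ is strictly decreasing to the left of $-\kappa/a_0$ and strictly increasing to the right of $\kappa/a_0$. This proves the bounds on $|x-\bar x|$ and $|x|$.

By the minimax theorem, there is $\boldsymbol w\in\mathcal W$ such that $(x,\boldsymbol w)$ is a saddle point. Put $\omega=\boldsymbol w^\top\boldsymbol B$ and $\bar\omega=\bar\omega(\boldsymbol B)$. Optimality of $x$ gives

$$|(1-\omega)J'(x)+\omega J'(x-\delta)|\le\kappa.$$

The same bound holds at $\bar x$ with $K\kappa$ in place of $\kappa$. Dividing by $J'(\bar x)-J'(\bar x-\delta)\ge a_0\delta$ shows that $|\Omega(\bar x)-\omega|\le K\kappa$. By (A.4),

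$$\Psi(\bar x)\ge\Omega(\bar x)\ge\omega-K\kappa.\tag{A.6}$$

Consider three cases.

- Suppose $\omega\ge\bar\omega$. Then (A.6) proves the claim. If $\kappa=0$ and $0<\bar\omega<1$, then either $\Psi(\bar x)=\omega=1$, or $\bar x\in(0,\delta)$ and $\Psi(\bar x)>\omega$. The inequality is strict in both situations.
- Suppose $\omega<\bar\omega$ and $\Psi(\bar x)>1/2$. The definition of $\bar\omega$ forces $\bar\omega\le1/2$, so the claim holds strictly.
- Suppose $\omega<\bar\omega$ and $\Psi(\bar x)\le1/2$. Then $x\le x_1$. Choose $\boldsymbol w'\in\mathcal W$ with $\boldsymbol w'^\top\boldsymbol B=\bar\omega$. Since $\boldsymbol w$ is a maximizer at $x$,
$$(\bar\omega-\omega)\big[J(x-\delta)-J(x)\big]\le2\kappa.$$
By (A.4), $\bar\omega-\omega\le2\kappa/a_1$, and (A.6) proves the claim. This case cannot occur when $\kappa=0$. □

*Proof of Theorem 2.* Take $b=b_0$ and $f^\star=0$, so that $R_m=J(0)=R(f_m)$ for all $m$. By the strong law of large numbers and convexity, $\widehat J_m\to J$ uniformly on compact sets, almost surely. The limit of the objective in (2) is strictly convex and coercive, and the covariate space is finite. Hence $R(\widehat x_{\mathcal W})$ converges to the cost of the policy obtained by replacing each $\widehat J_m$ with $J$.

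That policy equals $g_U$ when $U\ne0$. When $U=0$, it equals $L+x(\boldsymbol B)$, where $x(\boldsymbol B)$ is as in Lemma 3 with $\kappa=0$. Its cost minus $R_1$ is

$$b\,\big[C(L+\delta)-C(L)\big]\Big(\mathbb E_{\boldsymbol B}\,\Psi\big(x(\boldsymbol B)\big)-\frac12\Big).$$

If the convex set $\mathcal W$ is not a single vertex, it contains a point with $0<w_m<1$ for some $m$. The $m$th unit vector $\boldsymbol B$ then has $0<\bar\omega(\boldsymbol B)<1$. By Lemma 3 and (A.5), the displayed quantity is positive. □

### Appendix A.5. Proof of Theorem 3

*Proof.* Use the candidates of Appendix A.4, with $b\le b_0$ to be chosen. Let

$$\sigma_k=2B_k-1,\qquad\eta=\sqrt{\frac{\log M}{8Nb}},\qquad f_k^\star=\eta\,\sigma_k\,\mathbf 1(U=0)\quad(k\in[M]).$$

We will arrange that $\eta\le1$, so that Assumption 2 holds. Let $\mathbb P_k$ be the law of the data and of the rule's randomization under $f_k^\star$. Let $\mathbb P_0$ be the law under $f^\star=0$.

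**Step 1: the empirical objectives.** Under $\mathbb P_k$, we have $|J_m-J|\le b\eta$ and $|J_m'-J'|\le b\eta$ for all $m$. By Lemma 2, with probability at least $0.98$ the functions $\widehat J_m$ satisfy the approximation bounds of Lemma 3 with

$$\kappa=K\sqrt{\log M/N}+b\eta\le K\sqrt b\,\eta.\tag{A.7}$$

We will also arrange that $\kappa<a_0$. Steps 2 and 3 take place on this event.

**Step 2: the cost when $U\ne0$.** All candidates agree here, so the decision is $g_U+\widehat t$ for one number $\widehat t$ that does not depend on the covariate. Lemma 3 with $\boldsymbol B=\mathbf 0$ gives $|\widehat t|\le\kappa/a_0$.

The function $q_1C(g_1+t)+q_2C(g_2+t)$ is convex. Its derivative at zero has absolute value at most $b$, because $J'(0)=0$. These covariates therefore contribute at least $-b\kappa/a_0$ to $R(\widehat x_{\widehat{\mathcal W}})-R(f_k)$.

**Step 3: the cost when $U=0$.** Write the decision as $L+x(\boldsymbol B)$, and let $\bar x(\boldsymbol B)$ be the projection of $x(\boldsymbol B)$ onto $[0,\delta]$. Put

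$$\bar C=\frac{C(L)+C(L+\delta)}2,\qquad D=C'(L+\delta)-C'(L)>0,$$

and define

$$\theta(\boldsymbol B)=\frac{2C'(L+\bar x(\boldsymbol B))-C'(L)-C'(L+\delta)}D\in[-1,1],\qquad\theta_k=\mathbb E_{\boldsymbol B}\big[\sigma_k\theta(\boldsymbol B)\big].$$

By convexity of $C$, Lemma 3, and (A.5),

$$\begin{aligned}
\mathbb E_{\boldsymbol B}\,C(L+x-\eta\sigma_k)&\ge\mathbb E_{\boldsymbol B}\big[C(L+\bar x)-\eta\sigma_kC'(L+\bar x)\big]-K\kappa\\
&\ge\bar C-\frac{\eta D}2\theta_k-K\kappa.
\end{aligned}$$

For the policy $f_k$, the bound $C''\le1$ gives

$$\mathbb E_{\boldsymbol B}\,C(L+\delta B_k-\eta\sigma_k)\le\bar C-\frac{\eta D}2+\frac{\eta^2}2.$$

Since $\min_mR_m\le R(f_k)$, Steps 2 and 3 together yield

$$R(\widehat x_{\widehat{\mathcal W}})-\min_mR_m\ge b\left[\frac{\eta D}2(1-\theta_k)-K\kappa-\frac{\eta^2}2\right].\tag{A.8}$$

By (A.7), we can fix $b$, depending only on $\ell$, so that the term $K\kappa$ in (A.8) is at most $\eta D/32$. Then fix $c_0$ so that $\log M\le c_0N$ implies $\eta\le\min\{1,D/16\}$ and $\kappa<a_0$. If $\theta_k\le3/4$, the right side of (A.8) is at least

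$$\frac{b\eta D}{16}=c_1\sqrt{\frac{\log M}N},\qquad c_1=\frac D{16}\sqrt{\frac b8}.$$

**Step 4: testing.** The numbers $\theta_1,\dots,\theta_M$ are determined by the computed policy, and they are defined on the whole sample space. The functions $\sigma_k$ are orthonormal, so Bessel's inequality gives $\sum_k\theta_k^2\le1$. The events $E_k=\{\theta_k>3/4\}$ are therefore disjoint, and some $k$ has $\mathbb P_0(E_k)\le1/M$.

The second moment of $d\mathbb P_k/d\mathbb P_0$ under $\mathbb P_0$ is

$$\big(1+b(e^{\eta^2}-1)\big)^N\le e^{2Nb\eta^2}=M^{1/4}.$$

By the Cauchy–Schwarz inequality, $\mathbb P_k(E_k)\le M^{-3/8}<0.78$. Thus, with $\mathbb P_k$-probability at least $0.98-0.78=1/5$, the event of Step 1 occurs and $\theta_k\le3/4$. □

### Appendix A.6. Proof of Theorem 4

*Proof.* Here the constants depend only on $\ell$ and $A$. Let $t^\star$ minimize $C$, put $T=A+|t^\star|+1$, and let $a>0$ be the minimum of $C''$ on $[-A-T,A+T]$. The minimizer $t_m$ of $J_m$ satisfies $|t_m|\le T-1$, and $a\le J_m''\le1$ on $[-T,T]$. On the event of Lemma 2, and for small $c_0$, every minimizer $\widehat t_m$ of $\widehat J_m$ therefore satisfies

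$$|\widehat t_m-t_m|\le K\nu\le1,\qquad R(f_m+\widehat t_m)\le R_m+K\nu^2.\tag{A.9}$$

(i) If $m$ is the selected candidate, then for every $k$,

$$J_m(\widehat t_m)\le\widehat J_m(\widehat t_m)+K\nu\le\widehat J_k(t_k)+K\nu\le R_k+2K\nu.$$

(ii) Apply (A.9) to the first half of the data, with failure probability $\zeta/2$, and condition on that half. Then $\|\pi_m-f^\star\|_\infty\le A+T$ for all $m$. Let $\|\cdot\|$ be the $L^2$ norm under the law of $\boldsymbol Z$.

The difference between the costs of $\pi_m$ and $\pi_k$ at any observation is at most $|\pi_m-\pi_k|$ in absolute value. Apply Bernstein's inequality to this difference and to $(\pi_m-\pi_k)^2$, with a union bound over pairs. With probability at least $1-\zeta/2$, for all $m$ and $k$,

$$\Big|d(m,k)-\|\pi_m-\pi_k\|\Big|\le K\nu,\qquad\big|(R-\widehat R)(\pi_m)-(R-\widehat R)(\pi_k)\big|\le K\nu\big(\|\pi_m-\pi_k\|+\nu\big).$$

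Since $d(m,k)\ge\nu$, we can choose $K_0$ so that the last bound is at most $K_0\nu\,d(m,k)$.

Let $m^\star$ minimize $R(\pi_m)$. The last bound shows that $m^\star$ is eligible in step 3 of the procedure. Hence $\bar d:=d(\widehat m,\widehat k)\ge d(\widehat m,m^\star)$, and

$$R(\pi_{\widehat m})\le R(\pi_{m^\star})+K_0\nu\bar d,\qquad R(\pi_{\widehat k})\le R(\pi_{\widehat m})+2K_0\nu\bar d.$$

Put $s=\|\pi_{\widehat m}-\pi_{\widehat k}\|$, so that $\bar d\le s+K\nu$. Strong convexity of $C$ on $[-A-T,A+T]$ gives

$$R(\bar\pi)\le R(\pi_{m^\star})+2K_0\nu(s+K\nu)-\frac a8s^2\le R(\pi_{m^\star})+K\nu^2.$$

By (A.9), $R(\pi_{m^\star})\le\min_mR_m+K\nu^2$, which completes the proof. □
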